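# Secure Coded Caching with Colluding Users: The Exact Tradeoff under Linear Placement for Large Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N\ge2$ files serves $K$ users who have caches. No coalition of at most $l<K$ users may learn anything from its caches, or anything about unrequested files after the broadcast. For $N\ge l$ the load is at least $l$, and we ask how much memory is needed to approach this floor. Writing $m=K-l$, we give a scheme with memory $1+(N-1)\frac{t}{m+1-t}$ and load $l+\frac{m-t}{t+1}$, for $t=0,\dots,m$. Its users cache derivatives of randomly lifted files. For fixed $K$ and $N\to\infty$, we prove that its memory per file is optimal at every load among codes with linear placement and arbitrary delivery. This optimal curve is the one for $K-l+1$ non-colluding users, with the load raised by exactly $l-1$. Among unrestricted codes, in the same limit, the scheme is optimal on the first and last segments and within a factor 2 in memory elsewhere. Whenever $N\ge l$, its load is within a factor 5 of the optimum at every memory of at least one file.

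## I. Introduction

Coded caching uses content stored at the users in quiet hours to serve many requests with one broadcast [1]. When the files are paid content, a user should obtain only the file that it requests. Ravindrakumar et al. [2] achieved this by secret sharing. Ma and Shao [3] extended the problem to users who pool their caches.

We study the model of [3]. There are $N$ files and $K$ users, each cache holds $M$ files, the broadcast has the size of $R$ files, and up to $l$ users may collude. A coalition of $l$ users knows nothing before the broadcast and may have to know $l$ files after it. Hence $R\ge l$ when $N\ge l$.

For $l\ge2$, the scheme of [3] never reaches this floor. It resists larger coalitions by enlarging the secret sharing overhead, and that overhead multiplies both the memory and the load. We ask whether this multiplicative price is necessary, or whether collusion costs only the additive amount that the floor demands.

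The sharper results known to us concern $l=1$. Fang, Liu and Kang found the minimum memory $(N-1)(K-1)$ for unit load [4] and the exact three-user tradeoff [5]. In a model that also hides the demands, they achieved the pairs $\big(1+\frac{(N-1)t}{K-t},\frac K{t+1}\big)$ and proved optimality within a factor $9/2$ [6]. For $l\ge2$ we know of no improvement on [3], which gives a factor 12 for $K\le3N$ on part of the memory range.

We answer the question with two kinds of bounds.

- We construct a scheme that dominates the scheme of [3] and reaches the load $l$. With $K-l$ fixed, each additional colluder adds one file to its load and nothing to its memory.
- We prove outer bounds that match the scheme for large libraries under linear placement. For unrestricted codes and large libraries, they match on the two end segments and leave a factor of at most 2 in memory elsewhere.

Several ingredients have earlier sources. The form of the broadcast comes from [1], [2], and sharing differences from a reference file comes from [4], [6]. Our use of exterior algebra is analogous to determinant codes for distributed storage [7], [8]. Theorem 2 extends the acyclic bound [9], [10, Lemma 2] by treating intersections of subspaces as common information, as in [11]. Theorem 3 adapts the argument behind [10, Theorem 4]. Corollary 2 uses a non-colluding bound from [6], which we reprove in the form needed.

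Section II defines the model and Section III states the results. Section IV gives the scheme. Section V and the appendices prove the outer bounds, and Section VI concludes.

## II. Problem Formulation

### A. System Description

Let $N\ge2$ and $1\le l\le K-1$, and put
$$m=K-l.$$
The files $W_1,\dots,W_N$ are independent and uniform, with $F$ bits each. All entropies are measured in units of $F$ bits. The server also holds randomness $Y$, independent of the files.

User $k$ stores $Z_k$ before the requests are known. It then requests the file $d_k\in[N]=\{1,\dots,N\}$. The demand vector $D=(d_1,\dots,d_K)$ is public, and the server broadcasts $X_D$ over an error-free link. A set used as a subscript denotes the corresponding tuple.

### B. Formal Statement

A code consists of caches $Z_k$, each taking at most $2^{MF}$ values, and messages $X_D$, each taking at most $2^{RF}$ values. All are functions of $(W_{[N]},Y)$. For all $D$, all $k$, and all $L\subseteq[K]$ with $|L|\le l$, we require
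$$H(W_{d_k}\mid Z_k,X_D)=0,\tag{1}$$
$$I(W_{[N]};Z_L)=0,\tag{2}$$
$$I\big(W_{[N]\setminus\{d_k:k\in L\}};X_D,Z_L\big)=0.\tag{3}$$

The formulas in [3] are written for $|L|=l$ only. Our scheme meets the stronger requirement above, while Theorems 2 and 3 do not use (3). Of the results in Section III, only Corollary 2 therefore depends on this distinction.

A code has *linear placement* if the files are vectors over a finite field, $Y$ contains a uniform vector $Y_0$ over that field, and each $Z_k$ is a linear function of $(W_{[N]},Y_0)$. The caches may mix different files, and the delivery and decoding functions are arbitrary.

**Definition 1.** A pair $(M,R)$ is achievable if it is a limit of pairs for which codes exist. We write $R^*(M)$ for the least achievable load at memory $M$, and $M^*(R)$ for the least achievable memory at load $R$. Restricting to linear placement defines $M^*_{\rm lin}(R)$.

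## III. Main Results

We begin with the inner bound.

**Theorem 1.** For $t\in\{0,1,\dots,m\}$, the pair
$$M_t=1+\frac{(N-1)t}{m+1-t},\qquad R_t=l+\frac{m-t}{t+1}\tag{4}$$
is achieved by a linear code. The lower convex envelope $R^C(M)$ of these pairs, extended by the value $l$ for $M\ge M_m$, is achievable with linear placement.

For $l=1$ these are the pairs of [6]. The scheme of [3] achieves
$$M=\frac{N\binom{K-1}{t-1}+\binom{K-1}{t}}{\binom mt},\qquad R=\frac{\binom K{t+1}}{\binom mt}.$$
Both coordinates are at least those of (4), because $K-1\ge m$ and $\binom K{t+1}=\sum_i\binom li\binom m{t+1-i}$. Both are strictly larger when $l\ge2$ and $t\ge1$. For fixed $l\ge2$ and $t/K\to p\in(0,1)$, the load of [3] tends to $(1-p)^{1-l}/p$, which is at least $2l$.

The table compares the pairs $(M,R)$ for the example $N=K=30$, $l=5$ of [3]. There the earlier scheme ends at $t=5$.

| $t$ | Scheme of [3] | Theorem 1 |
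|---|---|---|
| 1 | (2.36, 17.40) | (2.16, 17.00) |
| 3 | (6.88, 11.92) | (4.78, 10.50) |
| 5 | (15.65, 11.18) | (7.90, 8.33) |
| 8 | none | (13.89, 6.89) |
| 25 | none | (726, 5) |

Next come the outer bounds. In both, $a$ and $b$ are positive integers.

**Theorem 2.** If $a+b\le\min(N,K)-l+1$, every code with linear placement satisfies
$$\binom{a+1}2(R-l)+\binom{b+1}2\frac{M}{N-l-a-b+2}\ \ge\ ab.\tag{5}$$
For $a=1$, this holds for all codes.

**Theorem 3.** If $a+b\le m+1$ and $b\le N-l$, every code satisfies
$$\binom{a+1}2(R-l)+\frac{bM}{\lfloor (N-l)/b\rfloor}\ \ge\ ab.\tag{6}$$

To compare the bounds, let $\mu(R)$, for $l\le R\le K$, be the piecewise linear function that interpolates the values $\mu(R_t)=t/(m+1-t)$.

**Corollary 1.** Let $l\le R\le K$.

a) If $N\ge K$, then
$$(N-K+1)\,\mu(R)\ \le\ M^*_{\rm lin}(R)\ \le\ 1+(N-1)\,\mu(R).$$

b) If $N\ge K$, then $M^*(R)\ge\frac12(N-K+1)\mu(R)$. The factor $\frac12$ can be dropped when $R\le l+\frac1m$ or $R\ge l+\frac{m-1}2$. These two ranges cover every $R$ when $l\ge K-2$.

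c) If $N>l$, then $(N-l)(K-l)\le M^*(l)\le1+(N-1)(K-l)$.

d) If $l$ and $R>l$ are fixed and $N,K\to\infty$ at any relative speed, then $M^*_{\rm lin}(R)/N\to1/(R-l)$.

By part a), $M^*_{\rm lin}(R)/N\to\mu(R)$ for fixed $K$ as $N\to\infty$. This limit depends only on $K-l$ and $R-l$, so in this regime the price of collusion is exactly additive. Part d) gives the many-user form $R=l+N/M$. Part c) shows, for unrestricted codes and large libraries, that reaching the floor costs $K-l$ units of memory per file.

**Corollary 2.** If $N\ge l$, then $1\le R^C(M)/R^*(M)\le5$ for every $K>l$ and every $M\ge1$.

## IV. Cache Assignment and Communication Scheme

### A. The General Caching Scheme

We regard a file as a polynomial known only modulo $l$ linear forms. The server lifts it at random, and each user caches one partial derivative of the lift, reduced modulo the same forms.

#### 1) File Precoding

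Let $q\ge K$ be a power of 2, and let
$$A=\mathbb F_q[x_1,\dots,x_K]/(x_1^2,\dots,x_K^2),$$
graded by degree. This is the exterior algebra in characteristic 2. The partial derivatives $\partial_k$ are well defined on $A$, because $\partial_k(x_j^2f)=x_j^2\partial_kf$.

Choose distinct $\gamma_1,\dots,\gamma_K\in\mathbb F_q$, and let $J$ be the ideal generated by the $l$-dimensional space
$$U=\Big\{\sum_{k}p(\gamma_k)x_k:\ p\in\mathbb F_q[z],\ \deg p<l\Big\}.$$
Write $\mathcal P_s$ and $\mathcal S_s$ for the degree-$s$ parts of $A/J$ and $A/J^2$, respectively, with $\mathcal P_{-1}=0$. Let $\pi$ denote reduction modulo $J$.

The product rule gives $\partial_k(J^2)\subseteq J$. Hence $\Delta_k=\pi\partial_k$ is a well-defined linear map $\mathcal S_s\to\mathcal P_{s-1}$, and
$$\Delta_k(x_jf)=\mathbf 1\{j=k\}\,\pi f+\pi(x_j)\,\Delta_kf.\tag{7}$$
The following secret sharing property is proved in Appendix D.

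**Lemma 1.** We have $\dim\mathcal P_s=\binom ms$. For every $L\subseteq[K]$ with $|L|=l$, the map
$$f\mapsto\big(\pi f,(\Delta_kf)_{k\in L}\big)$$
is a linear bijection from $\mathcal S_s$ to $\mathcal P_s\times\mathcal P_{s-1}^{\,l}$.

Fix $t\in\{0,\dots,m\}$ and regard each file as an element of $\mathcal P_t$. Put $S_1=0$. Independently for $n=2,\dots,N$, choose $S_n\in\mathcal S_t$ uniformly subject to
$$\pi S_n=W_n+W_1.\tag{8}$$
Since the characteristic is 2, (8) also holds for $n=1$.

#### 2) Placement Strategy

The server draws an independent uniform key $E\in\mathcal S_{t+1}$. User $k$ stores
$$Z_k=\big(\Delta_kS_2,\ \dots,\ \Delta_kS_N,\ \ \Delta_kE+W_1\big).$$

#### 3) Transmission Strategy

For the demand vector $D$, the server sends
$$X_D=E+\sum_{j=1}^Kx_jS_{d_j}\ \in\mathcal S_{t+1}.$$

#### 4) Proof of Achievability

By (7) and (8),
$$\Delta_kX_D=W_{d_k}+(\Delta_kE+W_1)+\sum_{j=1}^K\pi(x_j)\,\Delta_kS_{d_j}.\tag{9}$$
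User $k$ knows every term on the right except $W_{d_k}$. This proves (1).

Now fix $L$ with $|L|\le l$, and put $\Sigma_L=(\Delta_kS_n:k\in L,\ n\ge2)$. Apply Lemma 1 to an $l$-set containing $L$. Given any value of the library, $\Sigma_L$ is uniform, and $(\Delta_kE)_{k\in L}$ is uniform and independent of $\Sigma_L$. Thus $Z_L$ is uniform given any value of the library, which proves (2).

Because of $E$, the message $X_D$ is uniform given the library and all the $S_n$. So $W_{[N]}$, $\Sigma_L$ and $X_D$ are mutually independent. By (9), the cache entry $\Delta_kE+W_1$ of a user $k\in L$ is a function of $X_D$, $\Sigma_L$ and $W_{d_k}$. Hence $(X_D,Z_L)$ is a function of $\big(X_D,\Sigma_L,(W_{d_k})_{k\in L}\big)$. This tuple is independent of the remaining files, which proves (3).

#### 5) The Rate Pair of the Scheme

A file has $\binom mt$ symbols, and a cache has $(N-1)\binom m{t-1}+\binom mt$ symbols. By Lemma 1, the message has $\binom m{t+1}+l\binom mt$ symbols. Dividing by $\binom mt$ gives (4).

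Splitting the files and running these codes with independent randomness gives the convex envelope. This proves Theorem 1. ∎

### B. Example

Take $N=K=4$, $l=2$ and $t=1$, where [3] achieves $(M,R)=(\frac72,3)$. Let $\gamma_1=0$, $\gamma_2=1$, $\gamma_3$, $\gamma_4$ be the elements of $\mathbb F_4$, and put $h_k=(1,\gamma_k)$. Since $\sum_kh_k=\sum_k\gamma_kh_k=0$, we may identify $\pi(x_k)$ with $h_k$.

Each file lies in $\mathbb F_4^2$. The coefficients $s_{n,k}$ of $S_n$ satisfy $\sum_ks_{n,k}h_k=W_n+W_1$, and the key has six coefficients $E_{jk}=E_{kj}$. User $k$ stores five symbols:
$$s_{2,k},\quad s_{3,k},\quad s_{4,k},\quad W_1+\sum_{j\ne k}E_{jk}h_j.$$

Before reduction modulo $J^2$, the message has six coefficients $X_{jk}=E_{jk}+s_{d_j,k}+s_{d_k,j}$. User $k$ needs only $\sum_{j\ne k}X_{jk}h_j$. This sum does not change if every $X_{jk}$ is replaced by $X_{jk}+(\gamma_j+\gamma_k)X_{12}$.

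The replacement makes the coefficient with index $12$ zero, so only five symbols are sent. We obtain $(M,R)=(\frac52,\frac52)$.

## V. Proof of Outer Bounds

Both outer bounds start by removing $l-1$ of the colluders. Assume $N>l$, and write
$$\varepsilon=R-l,\qquad N_0=N-l+1.$$
Call the last $l-1$ users *frozen* and users $1,\dots,m+1$ *free*. A demand vector is *admissible* if the frozen users request the last $l-1$ files, one each, and the free users request files in $[N_0]$. Let $T$ consist of the frozen users' caches and the last $l-1$ files.

**Lemma 2.** For every free user $k$, the tuple $W_{[N_0]}$ is independent of $(Z_k,T)$. For every admissible $D$,
$$H(X_D\mid T)\le1+\varepsilon,\qquad H(X_D\mid T,Z_k,W_{d_k})\le\varepsilon.$$

*Proof.* The first claim follows from (2), applied to user $k$ together with the frozen users. If $V$ is a function of $(X,Q)$, then
$$H(X\mid Q)=H(V\mid Q)+H(X\mid Q,V).\tag{10}$$
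Taking $Q$ to be the frozen caches and $V$ the last $l-1$ files gives $H(X_D\mid T)\le R-(l-1)$. Taking $Q=(T,Z_k)$ and $V=W_{d_k}$ then gives the last claim. ∎

Given $T$, the free users thus form a system of $m+1$ users with load $R-l+1$, in which no single cache reveals anything. Appendices A and B bound this system and prove Theorems 2 and 3. Appendix C derives the corollaries.

## VI. Conclusion

For large libraries and linear placement, we have determined the memory-load tradeoff with $l$ colluding users. It is the tradeoff of $K-l+1$ non-colluding users with $l-1$ files added to the load.

Three gaps remain. When $K-l\ge3$, we have not excluded that nonlinear placement saves memory on the inner segments, by a factor of at most 2 for large libraries. At finite $N$, the bounds in Corollary 1 do not coincide. For $l>N$ the scheme is valid, but we make no claim of optimality.

## References

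[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] V. Ravindrakumar, P. Panda, N. Karamchandani and V. Prabhakaran, "Private coded caching," arXiv:1605.01348.

[3] K. Ma and S. Shao, "Secure coded caching with colluding users," arXiv:1910.08268.

[4] H. Fang, N. Liu and W. Kang, "Characterizing the optimal memory-rate tradeoff in secure coded caching for small buffer or small rate," arXiv:2504.19601.

[5] H. Fang, N. Liu and W. Kang, "The exact memory-rate tradeoff for three-user secure coded caching," arXiv:2611.06311.

[6] H. Fang, N. Liu and W. Kang, "Order-optimal coded caching with file and demand privacy," arXiv:2610.06998.

[7] M. Elyasi and S. Mohajer, "Determinant codes with helper-independent repair for single and multiple failures," arXiv:1812.01142.

[8] I. Duursma, X. Li and H.-P. Wang, "Multilinear algebra for distributed storage," arXiv:2006.08911.

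[9] K. Wan, D. Tuninetti and P. Piantanida, "An index coding approach to caching with uncoded cache placement," arXiv:2001.04810.

[10] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563.

[11] D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin, "Inequalities for Shannon entropy and Kolmogorov complexity," *J. Comput. Syst. Sci.*, 2000.

## Appendix A: Proof of Theorem 2

Identify a linear function of the uniform vector $(W_{[N]},Y_0)$ with the space of linear functionals spanned by its coordinates. Its entropy is proportional to the dimension of that space. For subspaces $P,Q$ and any random variable $X$, we therefore have
$$H(P)+H(Q)=H(P+Q)+H(P\cap Q),\tag{11}$$
$$H(X\mid P)+H(X\mid Q)\ge H(X\mid P+Q)+H(X\mid P\cap Q).\tag{12}$$
To obtain (12), subtract (11) from the submodularity inequality $H(X,P)+H(X,Q)\ge H(X,P+Q)+H(X,P\cap Q)$.

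Given a base subspace $T$ and subspaces $P_1,P_2,\dots$ containing it, we sort the $P_j$ into a chain. Let $C_0^j$ be the whole space, let $C_i^0=T$ for $i\ge1$, and set
$$C_i^j=C_i^{j-1}+\big(C_{i-1}^{j-1}\cap P_j\big)\qquad(i,j\ge1).$$
For uncoded packets, $C_i^j$ would consist of $T$ and the packets that lie in at least $i$ of $P_1,\dots,P_j$.

Induction on $j$ shows that $T\subseteq C_i^j\subseteq C_{i-1}^j$ and that $C_i^j=T$ for $i>j$. It also shows that $C_i^j$ depends only on $T,P_1,\dots,P_j$ and is monotone in each of them.

**Lemma 3.** For every random variable $X$ and all positive integers $i,n,a,r$,
$$\sum_{j=1}^nI\big(X;P_j\mid C_i^{j-1}\cap P_j\big)\le i\,H(X\mid T),\tag{13}$$
$$\sum_{i=1}^aH\big(C_i^{i+r-1}\mid P_{i+r}\big)\le\sum_{j=1}^rH(P_j\mid T).\tag{14}$$

*Proof.* For $h,j\ge1$, the subspaces $C_h^{j-1}$ and $C_{h-1}^{j-1}\cap P_j$ have sum $C_h^j$ and intersection $C_h^{j-1}\cap P_j$.

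Put $c(P)=H(X\mid T)-H(X\mid P)$. Applying (12) to this pair gives
$$c(C_{h-1}^{j-1}\cap P_j)-c(C_h^{j-1}\cap P_j)\le c(C_h^j)-c(C_h^{j-1}).$$
Sum over $h\in[i]$ and $j\in[n]$. The left side becomes the left side of (13). The right side becomes $\sum_{h=1}^ic(C_h^n)\le iH(X\mid T)$.

Next put $G_i^j=\sum_{h>i}H(C_h^j\mid T)$. Applying (11) to the same pair and summing over $h>i$ gives
$$G_i^j=G_i^{j-1}+H(C_i^{j-1}\cap P_j\mid T).$$
For $i=0$ this shows that $G_0^r=\sum_{j\le r}H(P_j\mid T)$. For $i\ge1$ it gives
$$G_{i-1}^{j-1}-G_i^j=H(C_i^{j-1})-H(C_i^{j-1}\cap P_j)=H(C_i^{j-1}\mid P_j).$$
Taking $j=i+r$, the left side of (14) telescopes to $G_0^r-G_a^{a+r}\le G_0^r$. ∎

We use (13) to bound the load and (14) to bound the memory.

*The load.* Let $s=a+b$. Choose $(d_1,\dots,d_s)$ uniformly among sequences of distinct elements of $[N_0]$, and complete it to an admissible $D$. For each such $D$, form the chain with the base $T$ of Section V and with $P_j=T+Z_j+W_{d_j}$.

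Write $Q=C_i^{j-1}\cap P_j$. The chain rule and (1) give
$$I(X_D;P_j\mid Q)\ge I(X_D;W_{d_j}\mid Q,Z_j)=H(W_{d_j}\mid Q,Z_j)\ge H(W_{d_j}\mid C_i^{j-1},Z_j).$$
For $j\le i$ we have $C_i^{j-1}=T$, so the last term equals 1 by Lemma 2. Now apply (13) with $n=i+b$, and use $H(X_D\mid T)\le1+\varepsilon$. For each $i\in[a]$, this yields
$$i\,\varepsilon\ \ge\ \sum_{r=1}^bH\big(W_{d_{i+r}}\mid C_i^{i+r-1},Z_{i+r}\big).\tag{15}$$

*The memory.* For $B\subseteq[N_0]$ with $|B|=s-1$, form a second chain $C_i^j(B)$, with base $T+W_B$ and with $P_j(B)=T+W_B+Z_j$. The number of files in $[N_0]\setminus B$ is
$$\nu=N_0-s+1=N-l-a-b+2.$$
By Lemma 2 these files are jointly independent of $P_j(B)$. Therefore
$$\sum_{n\in[N_0]\setminus B}H\big(W_n\mid C_i^{j-1}(B),Z_j\big)\ \ge\ \nu-H\big(C_i^{j-1}(B)\mid P_j(B)\big).\tag{16}$$

Fix $j\le s$ and take $B=\{d_1,\dots,d_s\}\setminus\{d_j\}$. Then $B$ is a uniform $(s-1)$-subset of $[N_0]$, and given $B$, the index $d_j$ is uniform outside $B$. Also $P_k\subseteq P_k(B)$ for $k<j$, so $C_i^{j-1}\subseteq C_i^{j-1}(B)$. Hence (16) gives
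$$\mathbb E_D\,H\big(W_{d_j}\mid C_i^{j-1},Z_j\big)\ \ge\ 1-\frac1\nu\,\mathbb E_B\,H\big(C_i^{j-1}(B)\mid P_j(B)\big).$$

The law of $B$ does not depend on $j$. Average (15) over $D$, sum over $i\in[a]$, and apply (14) to the second chain. Since $H(P_j(B)\mid T,W_B)\le M$, we obtain
$$\binom{a+1}2\varepsilon\ \ge\ ab-\frac1\nu\,\mathbb E_B\sum_{r=1}^b\sum_{i=1}^aH\big(C_i^{i+r-1}(B)\mid P_{i+r}(B)\big)\ \ge\ ab-\frac1\nu\sum_{r=1}^brM.$$
This is (5).

*The case $a=1$.* For an arbitrary code, read sums as tuples, so that $C_1^j=(T,P_1,\dots,P_j)$. The chain rule gives
$$H(X_D\mid T)\ge\sum_jI(X_D;P_j\mid C_1^{j-1})\ge\sum_jH(W_{d_j}\mid C_1^{j-1},Z_j),$$
which yields (15) for $i=1$. Inequality (14) for $a=1$ follows from subadditivity. No other step uses linearity. ∎

## Appendix B: Proof of Theorem 3

Let $\alpha=\lfloor(N-l)/b\rfloor$. Choose disjoint lists $V_1,\dots,V_b$ of $\alpha$ indices each from $[N_0-1]$, and put
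$$Q_r=(T,W_{N_0},W_{V_1},\dots,W_{V_r}),\qquad 0\le r\le b.$$

For $i\in[a]$ and $p\in[\alpha]$, consider the following admissible demand. User $i+r$ requests the $p$th file of $V_r$, for each $r\in[b]$, and all other free users request $W_{N_0}$. Call its message $X_{i,p}$, and define
$$\mathbf X_i=\big(X_{i',p}:\ i\le i'\le a,\ p\in[\alpha]\big),\qquad \Phi_r=\sum_{i=1}^aH(\mathbf X_i\mid Z_{i+r},Q_r).$$

User $i$ requests $W_{N_0}$ in each of the $(a-i+1)\alpha$ messages of $\mathbf X_i$. By Lemma 2,
$$\Phi_0\le\binom{a+1}2\alpha\varepsilon.$$

For $r\ge1$, user $i+r$ decodes $W_{V_r}$ from $\mathbf X_i$, and $W_{V_r}$ is independent of $(Z_{i+r},Q_{r-1})$. So (10) gives
$$\sum_{i=1}^aH(\mathbf X_i\mid Z_{i+r},Q_{r-1})=a\alpha+\Phi_r.$$
Subtracting $\Phi_{r-1}$, we get
$$a\alpha+\Phi_r-\Phi_{r-1}=\sum_{i=1}^a\Big[I(\mathbf X_i;Z_{i+r-1}\mid Q_{r-1})-I(\mathbf X_i;Z_{i+r}\mid Q_{r-1})\Big].$$

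Since $\mathbf X_{i+1}$ is part of $\mathbf X_i$, the added term with index $i+1$ is at most the subtracted term with index $i$. The sum is therefore at most $I(\mathbf X_1;Z_r\mid Q_{r-1})\le M$.

Summing over $r\in[b]$ and using $\Phi_b\ge0$ gives $ab\alpha\le bM+\Phi_0$. Dividing by $\alpha$ proves (6). ∎

## Appendix C: Proofs of Corollaries 1 and 2

Let $a\in[m]$ and $b=m+1-a$. The corners $t=a-1$ and $t=a$ have
$$(\varepsilon,\mu)=\Big(\frac ba,\frac{a-1}{b+1}\Big)\quad\text{and}\quad(\varepsilon,\mu)=\Big(\frac{b-1}{a+1},\frac ab\Big).$$
Both corners, and hence the segment between them, satisfy
$$\binom{a+1}2\varepsilon+\binom{b+1}2\mu=ab.\tag{17}$$
By the AM–GM inequality, the left side is at least $ab\sqrt{\varepsilon\mu}$. Thus, along the whole curve,
$$\varepsilon\mu\le1.\tag{18}$$

*Proof of Corollary 1.* The upper bounds come from Theorem 1, together with (18) for part d). We prove the lower bounds.

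For a), choose the segment containing $R$. The denominator in (5) is then $N-K+1$. Comparing (5) with (17) gives $M\ge(N-K+1)\mu$.

For b), note that $b\lfloor(N-l)/b\rfloor\ge N-l-b+1\ge N-K+1$. Comparing (6) with (17) gives
$$M\ge\frac{b+1}{2b}(N-K+1)\mu.$$
The factor is always above $\frac12$. It equals 1 for $b=1$, which is the segment $R\le l+\frac1m$. The segment $R\ge l+\frac{m-1}2$ has $a=1$, where (5) holds for all codes.

For c), take $a=m$ and $b=1$ in (6).

For d), any fixed $a,b$ are eventually allowed in (5). Hence
$$\liminf\frac{M^*_{\rm lin}(R)}N\ge\frac{2ab-a(a+1)\varepsilon}{b(b+1)}.$$
As $a,b\to\infty$ with $a/b\to1/\varepsilon$, the right side tends to $1/\varepsilon$. ∎

For Corollary 2, put $\delta=M-1$ and $n=N-1$. The next lemma uses only single-user security. Bound (19) and its proof are from [6, Theorem 2]. We spend one user to supply the secrecy of the broadcast that is assumed there.

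**Lemma 4.** For $0\le s\le K-2$, every code satisfies
$$R\ge1+\sum_{j=1}^s\big(1-\lceil j/n\rceil\delta\big).\tag{19}$$
If also $s\le n$, then
$$R\ge1+s(1-s\delta/n).\tag{20}$$

*Proof.* Consider only demands with $d_K=1$ and $d_{K-1}=2$, and put $Q=(Z_K,W_1)$. By (2) and (10), $H(X_D\mid Q)\le R-1$.

By (3) for user $K-1$, the message is independent of $W_1$. So (10) gives $H(Z_k\mid X_D,W_1)\le\delta$ whenever $d_k=1$. By (1) and (3) for user $K$, the pair $(X_D,Q)$ is independent of $(W_2,\dots,W_N)$. Hence, if users $1,\dots,s$ request $W_1$, then for every $V\subseteq\{2,\dots,N\}$,
$$H(W_V\mid X_D,Q,Z_{[s]})\ge|V|-s\delta.\tag{21}$$
The same demand shows that $g(s)=H(Z_{[s]}\mid Q)$ is at most $R-1+s\delta$.

Let $r\le n$ and $s+r\le K-2$. Let the next $r$ users request distinct files other than $W_1$. Then (1) and (21) give $g(s+r)-g(s)\ge r-s\delta$.

Descend from $s$ to 0 in steps of $n$, with the last step possibly shorter. Writing $x^+=\max(x,0)$, we obtain
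$$g(s)\ge s-\delta\sum_{i\ge1}(s-in)^+.$$
Since $\sum_{i\ge0}(s-in)^+=\sum_{j=1}^s\lceil j/n\rceil$, the two bounds on $g(s)$ give (19).

By (21), $H(W_2,\dots,W_N\mid Q,Z_{[s]})\ge n-s\delta$. Han's inequality states that the average entropy of an $s$-subset of $n$ variables is at least $s/n$ times their joint entropy. So some $s$-set $V$ has $H(W_V\mid Q,Z_{[s]})\ge s(1-s\delta/n)$. When users $1,\dots,s$ request these files, this entropy is at most $H(X_D\mid Q)\le R-1$. This gives (20). ∎

*Proof of Corollary 2.* Let $\Gamma=\min(K,n/\delta)$, with $\Gamma=K$ if $\delta=0$. By Theorem 1 and (18), $R^C(M)\le l+\Gamma$. Since $N\ge l$, we have $R^*(M)\ge l$. It therefore suffices to show that every achievable load satisfies $R\ge\Gamma/4$.

If $\delta=0$, then (19) gives $R\ge K-1\ge K/4$.

If $\delta\ge\frac12$, take $s=\min\big(K-2,\lfloor n/(2\delta)\rfloor\big)$ in (20). Then $R\ge1+s/2\ge\Gamma/4$.

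If $0<\delta<\frac12$, put $p=\lfloor1/\delta\rfloor$. The terms $1-\lceil j/n\rceil\delta$ with $j\le pn$ are nonincreasing, and their average is $1-(p+1)\delta/2\ge\frac14$. When $K-2\le pn$, (19) thus gives $R\ge1+(K-2)/4\ge K/4$. Otherwise we take $s=pn$ and get
$$R\ge np\Big(1-\frac{(p+1)\delta}2\Big)=\frac n{2\delta}\Big[1-\delta+(1-p\delta)\big((p+1)\delta-1\big)\Big]\ge\frac n{4\delta}.\qquad∎$$

## Appendix D: Proof of Lemma 1

By Lagrange interpolation, $U$ has a basis $(u_j)_{j\in L}$ with $\partial_ku_j=\mathbf 1\{j=k\}$ for $j,k\in L$. Complete it with $y_1,\dots,y_m$ to a basis of the linear forms.

In characteristic 2, every linear form has square zero in $A$. The square-free monomials in the new basis therefore span $A$. There are $2^K=\dim A$ of them, so they form a basis.

The ideal $J$ is spanned by the monomials that contain at least one $u_j$, and $J^2$ by those that contain at least two. Hence $\pi$ maps the square-free polynomials in $y_1,\dots,y_m$ bijectively onto $A/J$. In particular, $\dim\mathcal P_s=\binom ms$.

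Every $f\in\mathcal S_s$ has a unique expression
$$f=f_0+\sum_{j\in L}u_jf_j,$$
where $f_0$ and the $f_j$ are square-free homogeneous polynomials in $y_1,\dots,y_m$, of degrees $s$ and $s-1$ respectively. The product rule gives
$$\pi f=\pi f_0,\qquad \Delta_kf=\Delta_kf_0+\pi f_k\quad(k\in L).$$
For any prescribed values of the left sides, the first equation determines $f_0$ uniquely, and the others then determine each $f_k$ uniquely. The map is therefore a bijection. ∎
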